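# Tight Bounds for A Priori Global Horizons in Probabilistic Vector Addition Systems with States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global horizon of a Markov chain is a number of steps after which, from every initial state, at most $\varepsilon$ of the probability mass is still undecided about a target. For probabilistic vector addition systems and upward-closed targets, Faure, Finkel and Ye compute *a priori* global horizons of order $L=\log(1/\varepsilon)$, given by a fixed formula in $+,-,\times,/$ and $\log$. We determine how close such formulas can come to the least global horizon $h(\varepsilon)$.

Fix a system with states and $d$ counters, and a target for which $h$ is unbounded. We prove that $h(\varepsilon)=\kappa L+O(L^{1-2^{1-d}}\log L)$ for a computable real $\kappa$. For every $d$, we construct a system whose second term has exactly this order. Two sharp limits follow for formulas with real constants. With $+,-,\times,/$ and $\log$, the excess over $h$ can be made $O(L/(\log L)^k)$ for any fixed $k$. On one two-counter system, every valid formula has excess at least $L/(\log L)^k$ for some $k$. If $\exp$ is also allowed, the excess drops to $O(L^{1-2^{1-d}}\log L)$, and for every $d\ge3$ this order is optimal in the worst case. The lower bounds use targets that constrain the counters. They transfer to systems without states at the cost of three counters.

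## 1 Introduction

*General context.* The probability that an infinite Markov chain reaches a target is usually approximated by exploring runs up to some depth. The error is bounded by the mass of the runs that are still undecided: they have not reached the target, but could still do so. Decisiveness [1] says that this mass tends to zero. The depth needed for a prescribed error governs the cost of the exploration, so one wants to know it in advance and to overestimate it as little as possible.

*A priori horizons.* Abdulla, Ben Henda, Mayr and Sandberg [2] proved geometric tail bounds for boundedly coarse chains, which include probabilistic vector addition systems with states (pVASS). Working in the framework of [3], Faure, Finkel and Ye [4] turned such bounds into horizon functions. For probabilistic vector addition systems (pVAS), their function is valid from all initial states and is $O(\log(1/\varepsilon))$. It is evaluated with a constant number of operations among $+,-,\times,/,\log$, followed by rounding. Its slope comes from the least transition probability and the stabilization index of the backward coverability algorithm. These works do not determine the best slope, or how much is necessarily lost by using a formula.

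*Related techniques.* Our upper bound adapts Rackoff's induction on the dimension [11], in the form based on *thin configurations* due to Künnemann, Mazowiecki, Schütze, Sinclair-Banks and Węgrzycki [9]. They bound the length of one covering run, whereas we must sum the probabilities of all undecided runs. Our lower bound uses repeated squaring, as Lipton's does [10], here obtained by iterating Cantor's enumeration of $\mathbb N^2$. The use of an upward-closed target to catch incorrect zero tests comes from the undecidability arguments of [1].

Rates taken over all initial configurations have been studied for other models. Jeandel [8] proves that the speed and entropy of a one-tape Turing machine are computable, and gives a zigzag example with about $\sqrt n$ turns in $n$ steps. In contrast, Gamarnik [5] proves undecidability results for stationary large deviation rates of walks in the orthant.

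*Our approach.* We write the worst-case undecided mass after $n$ steps as $\rho^ne^{g(n)}$, where $g(n)=o(n)$. The rate $\rho$ gives the optimal slope, and $g$ gives the second term of the least horizon. We find the largest possible order of $g$ in each dimension. We then show that formulas cannot follow $g$.

*Contributions.* Put
$$L=\log(1/\varepsilon),\qquad \theta_d=1-2^{1-d},\qquad \psi_d(t)=t^{\theta_d}\log t .$$
All asymptotic statements concern a fixed pVASS and a fixed upward-closed target whose least global horizon $h(\varepsilon)$ is unbounded as $\varepsilon\to0$.

- *An effective upper bound.* In dimension $d$, we have $0\le h(\varepsilon)-\kappa L=O(\psi_d(L))$, with computable constants (Theorems 1 and 2).
- *A matching lower bound.* In every dimension $d\ge1$, some instance has $h(\varepsilon)-\kappa L=\Theta(\psi_d(L))$ (Theorem 3). Both the exponent and the logarithmic factor are therefore exact.
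- *The limit for the operations of [4].* For every $k$, some formula exceeds $h$ by only $O(L/(\log L)^k)$. On one instance of dimension 2, every valid formula exceeds $h$ by at least $L/(\log L)^k$ for some $k$ (Theorems 2 and 4).
- *The limit with exponentials.* Allowing $\exp$ reduces the excess to $O(\psi_d(L))$. For every $d\ge3$, there is an instance on which no valid formula has excess $o(\psi_d(L))$ (Theorems 2 and 5).

The last two lower bounds hold even for formulas tailored to the instance, with arbitrary real constants. The upper bounds apply to pVAS as a special case. The lower bounds apply to pVAS with three more counters.

*Roadmap.* Section 2 fixes the definitions. Section 3 proves the upper bounds, and Section 4 constructs the matching systems. Section 5 proves the lower bounds for formulas and delimits the scope of the upper bounds. Section 6 concludes.

## 2 Preliminaries

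Logarithms are natural unless a base is shown.

### 2.1 Probabilistic VASS

A *pVASS* of dimension $d\ge1$ consists of a finite set $Q$ of states and a finite set of transitions $(q,v,q')\in Q\times\mathbb Z^d\times Q$ with positive integer weights. Its configurations form the set $S=Q\times\mathbb N^d$. The transition $(q,v,q')$ is enabled at $(q,x)$ if $x+v\ge0$, and it leads to $(q',x+v)$. Each step chooses an enabled transition with probability proportional to its weight. Deadlocks are absorbing. A *pVAS* is a pVASS with one state.

Configurations with the same state are ordered componentwise. An *instance* is a pVASS with a target $U={\uparrow}B$, where $B\subseteq S$ is finite. Let $\widetilde U=S\setminus\mathrm{Pred}^*(U)$ be the set of configurations that cannot reach $U$, and let $\tau$ be the hitting time of $U\cup\widetilde U$. Configurations outside $U\cup\widetilde U$ are *undecided*. They are never deadlocks.

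The backward coverability algorithm computes a finite basis of $\mathrm{Pred}^*(U)$. It also computes an integer $\ell_0\ge1$ such that each configuration of $\mathrm{Pred}^*(U)$ has a run to $U$ of length at most $\ell_0$ (see [4, Sections 2.1 and 4.3]). We fix a rational $\gamma\in(0,1)$ below all positive transition probabilities.

### 2.2 Global horizons

**Definition 1 (Least global horizon).** Let
$$u_n=\sup_{s\in S}\mathbb P_s(\tau>n),\qquad h(\varepsilon)=\min\{n:u_n\le\varepsilon\}\quad(0<\varepsilon<1).$$

Thus $h(\varepsilon)$ is the least element of the global truncation set $n_U^*(\varepsilon)$ of [4]. All transition probabilities have a common denominator, so the supremum is attained and $u_n$ is rational.

The Markov property gives $u_{n+k}\le u_nu_k$. By Fekete's lemma,
$$\rho:=\lim_n u_n^{1/n}=\inf_{n\ge1}u_n^{1/n}.$$
The instance is *degenerate* if some $u_n$ is zero, that is, if $h$ is bounded. Otherwise $u_n\ge\gamma^n$ for all $n$, so $\rho\ge\gamma$. Also $\rho<1$, since $u_{\ell_0}\le1-\gamma^{\ell_0}$. For a non-degenerate instance, define
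$$\kappa=\frac1{\log(1/\rho)},\qquad g(n)=\log\frac{u_n}{\rho^n}.$$
Then $0\le g(n)=o(n)$. With $a=\ell_0\gamma^{-\ell_0}$, the bound on $u_{\ell_0}$ gives the estimate underlying [2,4]:
$$\kappa\le a,\qquad h(\varepsilon)\le a(L+1).\tag{1}$$

**Lemma 1.** *Consider a non-degenerate instance, and write $h=h(\varepsilon)$.*

1. *We have $\kappa g(h)\le h-\kappa L<1+\kappa g(h-1)$. In particular, $h\sim\kappa L$.*
2. *If $g(n)/\psi_d(n)$ has distinct lower and upper limits, then so does $(h-\kappa L)/\psi_d(L)$ as $\varepsilon\to0$ through rationals.*

*Proof.* For the first claim, take logarithms in $u_h\le\varepsilon<u_{h-1}$ and use $g(n)=o(n)$.

For the second, the choice $\varepsilon=u_n$ gives $h\le n$, hence $h-\kappa L\le\kappa g(n)$. The choice $\varepsilon=u_n/2$ gives $h>n$, hence $h-\kappa L>\kappa g(n)-\kappa\log2$. In both cases $L\sim n/\kappa$, so $\psi_d(L)\sim\kappa^{-\theta_d}\psi_d(n)$. Use the first choice along a sequence realizing the lower limit of $g/\psi_d$, and the second along one realizing its upper limit. ∎

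### 2.3 Horizon formulas

A *log-term* is a finite expression built from $\varepsilon$ and real constants using $+,-,\times,/$ and $\log$. An *exp-log-term* may also use $\exp$. We require every subexpression to be defined and real for all sufficiently small $\varepsilon>0$.

**Definition 2 (Horizon formula).** A *log-horizon* is a function $N:\mathbb Q\cap(0,1)\to\mathbb N$ such that $N\ge h$ and $N(\varepsilon)=F(\varepsilon)+O(1)$ as $\varepsilon\to0$, for some log-term $F$. An *exp-log-horizon* is defined likewise. The *excess* of $N$ is $N-h$.

The $O(1)$ accounts for the final rounding. The global horizons of [4, Section 4.2] are log-horizons.

## 3 Upper bounds

### 3.1 Weighted paths

Let $k(s,t)$ be the probability of firing the transition $t$ at $s$, provided that $t$ is enabled and that both $s$ and its successor are undecided. Otherwise let $k(s,t)=0$.

Choose an integer $c\ge1$ that is at least the largest absolute entry of an update, plus the largest entry in the bases of $U$ and $\mathrm{Pred}^*(U)$. Then $k((q,x),t)$ depends on $x$ only through the values $\min(x_i,c)$.

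We can therefore extend $k$ to configurations in $Q\times(\mathbb N\cup\{\omega\})^d$, where $\omega$ exceeds all integers and is unchanged by updates. The *level* of such a configuration is its number of finite coordinates.

A *path* from $s$ is a finite sequence of transitions whose successive values of $k$ are positive. Its *weight* is their product. Let $W_n(s)$ be the total weight of the paths of length $n$ from $s$. Then $W_0(s)=1$, and $W_n(s)=\mathbb P_s(\tau>n)$ for $s\in S$ and $n\ge1$. Put $r=\max(\rho,\gamma/2)$.

**Lemma 2.** *The following hold for all extended configurations $s$.*

1. *Replacing coordinates that are at least $cn$ by $\omega$ does not change $W_n(s)$.*
2. *The paths of length $n$ from $s$ to itself have total weight at most $r^n$.*
3. *If $s$ has level $0$, then $W_n(s)\le r^n\big((n+1)/r\big)^{|Q|-1}$.*

*Proof.* (1) Such a coordinate is at least $c$ before each of the $n$ steps.

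(2) Let $n\ge1$ and let $\eta$ be this total weight. Concatenating $j$ loops and using (1) gives $\eta^j\le W_{nj}(s)\le u_{nj}$. Take $j$-th roots and let $j\to\infty$.

(3) There are $|Q|$ configurations of level 0. Cut a path at its last visit to its initial configuration, take the next step, and repeat. This writes the path as loops separated by $j\le|Q|-1$ single steps. There are at most $(n+1)^{|Q|-1}$ choices for the set of positions of these steps. By (2), each choice contributes at most $r^{n-j}$. ∎

### 3.2 Induction on the dimension

**Theorem 1.** *Given an instance of dimension $d$, one can compute an integer $C$ such that, for all $n\ge0$,*
$$u_n\le r^n\exp\big(C\psi_d(n+2)\big).$$

The proof shows that each thin configuration contributes at most one polynomial factor. For the exact exponent, the smallest counter of a thin configuration must be bounded by a constant. We achieve this by treating separately the stretches during which all counters are large.

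*Proof.* For an integer $m\ge2$, write $R_i=m^{2^{i-1}}$. We compute integers $C_1,\dots,C_d$, independent of $m$, such that
$$W_n(s)\le r^n\,m^{C_iR_i/m}\quad\text{whenever $s$ has level $i$ and $n\le R_i$.}\tag{2}$$
Assume this for the levels $1\le j<i$. With $\max\emptyset=0$, put
$$A=2|Q|+\big\lceil\log_2\big(|Q|!\,(2/\gamma)^{|Q|}\big)\big\rceil,\qquad D=A+1+\max_{1\le j<i}C_j,$$
$$E=|Q|\,i!\,c^i,\qquad X=R_i/m=\prod_{1\le j<i}R_j,\qquad z=m^{-D/m}/r .$$
The *mass* of a path of length $n$ is $z^n$ times its weight. Mass is multiplicative under concatenation. Since $D\log m\ge1$, we have $zr\le e^{-1/m}$. Fix $s_0$ of level $i$. We bound the total mass of all paths from $s_0$, of all lengths.

*Loops and free paths.* By Lemma 2(2), the loops at any configuration have total mass at most
$$\sum_{n\ge0}e^{-n/m}\le m+1\le m^2.$$

A *boundary* configuration is one with a coordinate below $c$. A path is *free* if none of its steps starts at a boundary configuration. A free path has the same weight when started with all counters equal to $\omega$. By Lemma 2(3), the free paths from any configuration have total mass at most
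$$r^{1-|Q|}\sum_{n\ge0}e^{-n/m}(n+1)^{|Q|-1}\le r^{1-|Q|}(|Q|-1)!\,(m+1)^{|Q|}\le m^A.$$
Here we used $(n+1)^j\le j!\binom{n+j}{j}$ and the negative binomial series.

*Thin configurations.* All configurations reached from $s_0$ have the same $i$ finite coordinates. For such a configuration $s$, sort their values as $y_1\le\dots\le y_i$. Call $s$ *thin* if
$$y_1<c\quad\text{and}\quad y_{j+1}<cR_j\ \text{ for all }1\le j<i.$$
There are at most $EX$ thin configurations.

We assign a length $b(s)$ to each boundary configuration. If $s$ is thin, let $b(s)=1$. The paths of this length from $s$ have total mass at most $z\le2/\gamma\le m^A$.

Otherwise, choose $j$ with $y_{j+1}\ge cR_j$ and let $b(s)=R_j$. Replace $y_{j+1},\dots,y_i$ by $\omega$. Lemma 2(1) and the induction hypothesis show that, for $n\le R_j$,
$$z^nW_n(s)\le m^{(C_jR_j-Dn)/m}.\tag{3}$$
For $n=R_j$, this is at most $m^{-A-1}$.

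A *block* from a boundary configuration $s$ consists of $b(s)$ steps followed by a free path. The blocks from $s$ have total mass at most $m^{2A}$ if $s$ is thin, and at most $1/m$ otherwise.

*Reduced paths.* Call a path *reduced* if it visits each thin configuration at most once. By taking free stretches as long as possible, we decompose it into a free path, a sequence of blocks, and a remainder. The remainder is empty, or starts at a boundary configuration $s$ and has length below $b(s)$. By (3), the possible remainders from any configuration have total mass at most $R_im^{DX}$.

Discount each block starting at a thin configuration by the factor $m^{-2A-1}$. After this discount, the blocks from any boundary configuration have total mass at most $1/2$. Sequences of blocks therefore have total discounted mass at most $2$. A reduced path receives at most $EX$ discounts. Hence the reduced paths from $s_0$ have total mass at most
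$$m^A\cdot2m^{(2A+1)EX}\cdot R_im^{DX}.\tag{4}$$

*Arbitrary paths.* Scan a path from its start. At each thin configuration encountered, remove the loop that ends at the last visit to that configuration. The result is reduced, and the original path is recovered by inserting one loop at each of its at most $EX$ thin configurations. The total mass of all paths is thus at most $m^{2EX}$ times (4).

For $n\le R_i$, we have $z^{-n}\le r^nm^{DX}$. Since $X\ge1$, this proves (2) with
$$C_i=(2A+3)E+2D+A+1+2^{i-1}.$$

Finally, take $m=\lceil(n+2)^{2^{1-d}}\rceil$. Then $2\le m\le n+2$ and $n\le R_d$. Moreover, $R_d/m\le2^{2^{d-1}}(n+2)^{\theta_d}$. The theorem follows with $C=2^{2^{d-1}}C_d$. ∎

### 3.3 Horizons with optimal slope

**Theorem 2.** *Degeneracy is decidable. For a non-degenerate instance of dimension $d$, the real $\kappa$ is computable from the instance. One can compute a constant $C'$ and, for every $k\in\mathbb N$, a constant $C'_k$ such that, for all $\varepsilon\in(0,1)$,*
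$$\kappa L\ \le\ h(\varepsilon)\ \le\ \kappa L+C'\psi_d(L+3)\ \le\ \kappa L+C'_k\frac{L+3}{(\log(L+3))^k}.$$
*Hence one can compute an exp-log-horizon with excess $O(\psi_d(L))$, and a log-horizon with excess $O(L/(\log L)^k)$.*

*Proof.* By Lemma 2(1), for $n\ge1$ the number $u_n$ is a maximum over configurations with counters at most $cn$. It can thus be computed exactly.

Choose $n\ge1$ with $\exp(C\psi_d(n+2))<2^n$. If the instance is degenerate, then $r=\gamma/2$ and Theorem 1 gives $u_n<\gamma^n$. This forces $u_n=0$. Testing whether $u_n=0$ therefore decides degeneracy.

Otherwise $r=\rho$, and
$$0\le\tfrac1n\log u_n-\log\rho\le C\psi_d(n+2)/n .$$
So $\rho$ and $\kappa$ are computable. For $t\ge3$, we have $\psi_d(at)\le a^2\psi_d(t)$ and $\psi_d(t)\ge1$. Lemma 1 and (1) now give
$$0\le h-\kappa L\le1+aC\,\psi_d\big(a(L+3)\big)\le(1+Ca^3)\,\psi_d(L+3).$$
The last inequality of the statement follows from
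$$(\log t)^{k+1}\le(k+1)!\,2^{(d-1)(k+1)}\,t^{2^{1-d}}.$$
To obtain the horizons, approximate either upper bound from above by a rational within 1, and take the ceiling. ∎

*Remark 1.* As in [4], these formulas use a constant number of real operations followed by rounding. This count does not include the cost of computing digits of $\kappa$.

## 4 A matching lower bound

We construct a system that has about $n^{\theta_d}$ opportunities, within $n$ steps, to multiply its undecided mass by a power of $n$. This must not change the rate $\rho$. Since $u_n$ is a supremum over all initial configurations, the opportunities must be rare from every one of them.

### 4.1 Marked counter machines

**Definition 3 (Marked machine).** A *marked machine* of dimension $d$ has finitely many states. For each state $q$ and each $Z\subseteq\{1,\dots,d\}$, it has one rule, consisting of a next state, an update $v\in\mathbb Z^d$ and a mark in $\{0,1\}$. We require $v_i\ge-1$ for all $i$, and $v_i\ge0$ for $i\in Z$. At $(q,x)$, the machine applies the rule for $Z=\{i:x_i=0\}$.

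The *trace* of a run is its sequence of marks, and a step is *marked* if its mark is 1. For a trace $w=0^{k_0}10^{k_1}1\cdots10^{k_j}$, consider the sum $\sum_{i=0}^j\log(k_i+1)$. Let $G(n)$ be its maximum over all runs of length $n$, from all configurations. The function $G$ is non-decreasing.

**Lemma 3.** *For a marked machine of dimension $d$ with $G(n)=o(n)$, there is a non-degenerate instance of dimension $d$ such that, with $\lambda=2d+1$,*
$$\big|g(n)-G(\lfloor n/\lambda\rfloor)\big|\le2\log(3\cdot2^d)\quad\text{for all }n.$$

*Proof.* Add a one-bit flag to the state. A marked step resets the flag to 0. An unmarked step either leaves it unchanged or raises it from 0 to 1. Starting with flag 0, a run with trace $w$ has exactly $\prod_i(k_i+1)$ flagged versions. Starting with flag 1, it has at most that many.

The pVASS has a state $\top$ without outgoing transitions. For each flagged state $p$, it has states $[p,i,Z]$ for $0\le i\le d$ and $[p,i,Z]'$ for $1\le i\le d$, where $Z\subseteq\{1,\dots,i\}$. For $1\le i\le d$, its transitions are as follows, where $e_i$ is the $i$-th unit vector.

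| Source | Update | Destination | Weight |
|---|---|---|---|
| $[p,i-1,Z]$ | $-e_i$ | $[p,i,Z]'$ | 2 |
| $[p,i-1,Z]$ | $0$ | $[p,i,Z\cup\{i\}]'$ | 1 |
| $[p,i-1,Z]$ | $0$ | $\top$ | 1 |
| $[p,i,Z]'$ | $0$ if $i\in Z$, otherwise $e_i$ | $[p,i,Z]$ | 1 |

From $[p,d,Z]$, the machine's rule for $Z$ gives an update $v$ and one or two flagged successors $p'$. For each, add a transition of weight 1 and update $v$ to $[p',0,\emptyset]$. Add a transition to $\top$ with update 0, whose weight brings the total to 3. The target has basis
$$\{(\top,0)\}\ \cup\ \{([p,i,Z]',e_i):i\in Z\}.$$
Every configuration can reach $\top$, so $\widetilde U=\emptyset$.

Consider the test of counter $i$. If $x_i>0$, the enabled weight is 4, and only the first transition avoids the target. If $x_i=0$, the enabled weight is 2, and only the second avoids it. In both cases the run stays undecided with probability $1/2$. It then records the correct answer and leaves the counter unchanged.

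Thus, from a state $[p,0,\emptyset]$, each flagged step is simulated in $\lambda$ steps with probability exactly $\alpha=2^{-d}/3$. All other runs enter the target. From any other state, an undecided run reaches a state $[p,0,\emptyset]$ in fewer than $\lambda$ steps. For $k=\lfloor n/\lambda\rfloor$, it follows that
$$\alpha^{k+1}e^{G(k)}\le u_n\le\alpha^{k-1}e^{G(k)}.$$
Since $G(k)=o(k)$, we get $\rho=\alpha^{1/\lambda}$, and the estimate follows. ∎

To estimate $G$, let $\mu(n)$ be the largest number of marked steps in a run of length $n$. Let $\Phi(w)$ be the sum of $\log(k+1)$ over all occurrences of factors $10^k1$ in $w$. Every trace $w$ of length $n$ satisfies
$$\Phi(w)\le G(n)\le(\mu(n)+1)\log(n+1).\tag{5}$$
The function $\Phi$ is invariant under reversal. If $w$ contains disjoint factors $w_1,\dots,w_j$, then $\Phi(w)\ge\sum_i\Phi(w_i)$.

### 4.2 The iterated zigzag

We define a machine $\mathcal Z_d$ by its step function $f_d$. Its configurations are
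$$\mathcal C_1=\mathbb N,\qquad \mathcal C_d=\mathcal C_{d-1}\times\{+,-\}\times\mathbb N .$$
The $d-1$ signs form the state. A configuration is *null* if all its counters are zero. Let $f_1(x)=x+1$. For $d\ge2$, write $f=f_{d-1}$ and define $f_d$ by
$$\begin{array}{lll}
\text{(Z1)}&(s,+,y)\mapsto(f(s),+,y-1)&\text{if }y>0,\\
\text{(Z2)}&(s,+,0)\mapsto(f(s),-,0),\\
\text{(Z3)}&(s,-,y)\mapsto(f^{-1}(s),-,y+1)&\text{if $s$ is not null},\\
\text{(Z4)}&(s,-,y)\mapsto(s,+,y+1)&\text{if $s$ is null}.
\end{array}$$

No step of $\mathcal Z_1$ is marked. In $\mathcal Z_2$, the steps (Z2) and (Z4) are marked. For $d\ge3$, the steps (Z1)–(Z3) inherit the mark of the step of $\mathcal Z_{d-1}$ that they perform or undo, and (Z4) is unmarked.

**Lemma 4.** *The orbits of the null configurations are infinite and partition $\mathcal C_d$. In particular, $f_d$ is a bijection onto the non-null configurations. The signs and the set of zero counters determine the update, the change of signs and the mark of the step leaving a configuration, and of the step entering it, if any. Thus $\mathcal Z_d$ is a well-defined marked machine.*

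*Proof.* The case $d=1$ is clear. For $d\ge2$, fix an orbit $s_0,s_1,\dots$ of $f_{d-1}$ with $s_0$ null, and write $p$ for $s_p$. The configurations above this orbit are partitioned into the *diagonals* of index $k\ge0$:
$$D_k^+:\ (0,+,k),(1,+,k-1),\dots,(k,+,0),$$
$$D_k^-:\ (k,-,0),(k-1,-,1),\dots,(0,-,k).$$
The map $f_d$ traverses each diagonal in this order. It then moves from the end of $D_k^\pm$ to the start of $D_{k+1}^\mp$. We obtain two infinite orbits, starting at $(0,+,0)$ and $(0,-,0)$. The inverse map is
$$(p,+,y)\mapsto(p-1,+,y+1),\qquad (p,-,0)\mapsto(p-1,+,0)\qquad\text{for }p>0,$$
$$(p,-,y)\mapsto(p+1,-,y-1),\qquad (0,+,y)\mapsto(0,-,y-1)\qquad\text{for }y>0.$$
In both directions, the applicable case depends only on the last sign, on whether $y=0$, and on whether $s$ is null. Induction gives the claim about steps, with all updates in $\{-1,0,1\}^d$. ∎

A diagonal of index $k$ has $k$ *inner* steps and one *exit* step. For $d\ge3$, the trace of its inner steps is that of the first $k$ steps of $\mathcal Z_{d-1}$ from a null configuration, possibly reversed.

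**Lemma 5.** *Let $d\ge2$.*

1. *There is a constant $a_d$ such that every run of $\mathcal Z_d$ of length $n$ has at most $a_dn^{\theta_d}$ marked steps.*
2. *The trace $w$ of the first $n$ steps from any null configuration satisfies $\Phi(w)=\Omega(\psi_d(n))$.*

*Proof.* (1) Suppose that the $n\ge1$ steps belong to $J$ diagonals. All but the first and last are traversed completely, and their indices are distinct. Hence $J\le2+\sqrt{2n}\le4\sqrt n$. For $d=2$, only exit steps are marked, which proves the claim.

Let $d\ge3$. If the run makes $n_j$ inner steps in some diagonal, at most $a_{d-1}n_j^{\theta_{d-1}}$ of them are marked. By concavity, any $J$ diagonals together contribute at most
$$a_{d-1}J^{1-\theta_{d-1}}n^{\theta_{d-1}}+J\tag{6}$$
marked steps to the run. Now use $J\le4\sqrt n$ and $\theta_d=(1+\theta_{d-1})/2$.

(2) Put $K=\lfloor\sqrt n\rfloor$. The first $n$ steps traverse diagonals of indices $0,\dots,K-1$ completely. For $d=2$, the trace begins with $1\,01\,001\cdots0^{K-1}1$. So $\Phi(w)\ge\log K!=\Omega(\sqrt n\log n)$.

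For $d\ge3$, each diagonal of index in $[K/2,K)$ contributes $\Omega(\psi_{d-1}(K))$, by induction and invariance under reversal. Their total is $\Omega(K\psi_{d-1}(K))=\Omega(\psi_d(n))$. ∎

**Theorem 3.** *For every $d\ge1$, there is a non-degenerate instance of dimension $d$ with*
$$u_n=\rho^n\exp\big(\Theta(\psi_d(n))\big)\qquad\text{and}\qquad h(\varepsilon)=\kappa L+\Theta(\psi_d(L)).$$

*Proof.* For $\mathcal Z_1$, we have $G(n)=\log(n+1)$. For $\mathcal Z_d$ with $d\ge2$, Lemma 5 and (5) give $G(n)=\Theta(\psi_d(n))$. Apply Lemma 3 and then Lemma 1(1). ∎

*Remark 2.* In [4, Section 4.2], horizons are obtained by iterating a bound valid at one depth $\ell$. The best slope available in this way is $\ell/\log(1/u_\ell)$. On the instance of Theorem 3, it exceeds $\kappa$ by $\Theta(\ell^{-2^{1-d}}\log\ell)$. Each additional counter halves the worst-case exponent of convergence of that method.

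### 4.3 Removing the states

We use the encoding of Hopcroft and Pansiot [7]. Global horizons also depend on the initial configurations that encode nothing, so these need attention.

**Proposition 1.** *For every instance of dimension $d$, there is a pVAS instance of dimension $d+3$ with the same sequence $(u_n)$.*

*Proof.* Number the states $1,\dots,J$, and put $b_i=(J+1)(J+1-i)$. Add to the state a step count modulo 3, which does not change $(u_n)$. Give the three copies of state $i$ the codes
$$(i,b_i,0),\qquad(0,i,b_i),\qquad(b_i,0,i).$$
The codes form an antichain. Replace each transition $(q,v,q')$ by the vector $(v,\mathrm{code}(q')-\mathrm{code}(q))$, with the same weight.

Up to a cyclic shift, the code part of this vector is $(-i,\,i'-b_i,\,b_{i'})$, where $b_i-i'>b_{i+1}\ge0$. A code to which it can be added has its first two coordinates positive, so it is $(j,b_j,0)$ for some $j$. We need $j\ge i$ and $b_j>b_{i+1}$, which force $j=i$. Hence distinct transitions give distinct vectors, and the pVAS simulates the pVASS step for step with the same probabilities.

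Let the new target contain the encodings of $U$, and all configurations whose code part is not below or equal to any code. It is upward-closed because the codes form an antichain. If the code part is strictly below a code, monotonicity shows that it remains strictly below a code forever. Such a configuration cannot reach the target. The undecided configurations are therefore exactly the encodings of the original undecided configurations. ∎

## 5 Limits of a priori horizons

### 5.1 Formulas with logarithms

Write $\Lambda_0=t$ and $\Lambda_{i+1}=\log\Lambda_i$. We identify smooth functions of $t$ that agree for all large $t$. Call such a function *regular* if it is zero, or if it is asymptotic to $c\prod_i\Lambda_i^{b_i}$, where $c\ne0$ and the $b_i$ are **integers**, almost all zero. The next lemma belongs to the classical theory of orders of growth [6]. We include a proof because integrality is essential here.

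**Lemma 6.** *Every log-term is a regular function of $t=1/\varepsilon$.*

*Proof.* We first show that $F$ is regular whenever $F'$ is. This is clear if $F'=0$. Otherwise let $F'\sim c\prod_i\Lambda_i^{b_i}$, let $j$ be least with $b_j\ne-1$, and put
$$H=\Lambda_j^{b_j+1}\prod_{i>j}\Lambda_i^{b_i}.$$
Since $\Lambda_i'/\Lambda_i=1/(\Lambda_0\cdots\Lambda_i)$, we have $F'\sim cH'/(b_j+1)$. If $H\to\infty$, l'Hôpital's rule gives $F\sim cH/(b_j+1)$. Otherwise $H\to0$, and $F$ has a finite limit. Either this limit is nonzero, or l'Hôpital's rule applies again. In each case $F$ is regular.

Let $\mathcal K\supseteq\mathbb R(t)$ be a field of regular functions closed under differentiation, and let $y=\log f$ for a positive $f\in\mathcal K$. Then $y'\in\mathcal K$. We show that $P(y)$ is regular for every $P\in\mathcal K[Y]$, by induction on the degree. Degree zero is clear. For positive degree, we may assume that $P$ is monic. The derivative of $P(y)$ is then a polynomial in $y$ over $\mathcal K$ of smaller degree. It is regular by induction, and so is $P(y)$.

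Quotients of regular functions with nonzero denominator are regular. Hence $\mathcal K(y)$ is again a field of regular functions closed under differentiation. Every log-term lies in a field obtained from $\mathbb R(t)$ by finitely many such extensions. ∎

**Theorem 4.** *There are non-degenerate instances, a pVASS of dimension 2 and a pVAS of dimension 5, with the following property. For every log-horizon $N$, there is $k\in\mathbb N$ such that*
$$N(\varepsilon)-h(\varepsilon)\ge\frac{L}{(\log L)^k}\quad\text{for all sufficiently small rational }\varepsilon.$$

*Proof.* Take the instance of Theorem 3 with $d=2$, and let $N=F+O(1)$ for a log-term $F$. Since $N\ge h$, the log-term $F-\kappa L$ is $\Omega(\sqrt L\log L)$ on rational $\varepsilon$. By Lemma 6,
$$F-\kappa L\sim c\,\varepsilon^{-b_0}L^{b_1}(\log L)^{b_2}\cdots$$
with $c>0$ and integer exponents. The lower bound forces either $b_0\ge1$, or $b_0=0$ and $b_1\ge1$. In both cases, $F-\kappa L\ge2L/(\log L)^k$ for some $k$ and all large $L$. Subtract $h-\kappa L=O(\sqrt L\log L)$ to conclude. Proposition 1 gives the pVAS. ∎

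### 5.2 Formulas with exponentials

Exponentials give access to fractional powers of $L$, so a different obstruction is needed. We make the second term oscillate, without adding a counter.

**Lemma 7.** *For every $d\ge3$, there is a non-degenerate instance of dimension $d$ with*
$$\liminf_n\frac{g(n)}{\psi_d(n)}<\limsup_n\frac{g(n)}{\psi_d(n)}.$$

*Proof.* Let $M\ge2$ be an integer, chosen at the end. All constants in this proof may depend on $d$, but not on $M$.

Add to $\mathcal Z_d$ a mode, *on* or *off*. Steps keep their marks in mode on, and are unmarked in mode off. Each outermost step (Z4) leads to the start of a diagonal $D_k^+$, where $x_d=k\ge1$ and all other counters are zero. At this point, insert the following unmarked routine, with $j$ stored in the state modulo $M$.

1. If $x_d>0$, move one unit from $x_d$ to $x_1$. Set $j=0$.
2. While $x_1>0$ and $x_d>0$, decrement both and add 2 to $x_2$.
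3. If $x_1=0$, move all of $x_2$ to $x_1$, increment $j$, and return to line 2.
4. Move all of $x_1$ and $x_2$ to $x_d$. Set the mode to on if $j\equiv0\pmod M$, and to off otherwise.

After $j$ returns to line 2, we have $(x_1,x_2,x_d)=(2^j,0,k-2^j)$. Another return occurs exactly when $k\ge2^{j+1}$. The routine therefore takes $O(k)$ steps and restores the counters. It selects mode on exactly when $M$ divides $\lfloor\log_2k\rfloor$. This mode applies to $D_k^+$ and $D_{k+1}^-$.

A run started inside the routine with arbitrary counters either stays there, producing no marks, or leaves it at some configuration of $\mathcal Z_d$. Deleting the routine's steps from any run thus leaves a run of $\mathcal Z_d$. By Lemma 5 and (5), $G(n)=O(\psi_d(n))$, so Lemma 3 applies. Apart from the first two diagonals of a run, the following hold:

- every diagonal with index strictly between $2^{iM}$ and $2^{iM+1}$, for some $i$, is traversed in mode on;
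- every diagonal traversed in mode on has its index in some interval $[2^{iM},2^{iM+1}]$.

Let $K=2^{iM}$, with $i\to\infty$.

*Large values.* A run from a null configuration completes all its diagonals of index below $2K$ within $O(K^2)$ steps, including the routines. By Lemma 5(2), each diagonal with index in $(K,2K)$ contributes $\Omega(\psi_{d-1}(K))$ to $\Phi$. The total is $\Omega(\psi_d(K^2))$. By (5) and Lemma 3, $\limsup g/\psi_d\ge c_1$ for a constant $c_1>0$.

*Small values.* Consider any run of length $n=2^MK^2$. Apart from its first two diagonals, those in mode on have index at most $2K$ or at least $2^MK$. The run meets at most $2K+1$ of the first kind and at most $K+2$ of the second. In all, at most $3K+5\le8K$ diagonals carry marks. Since $K=2^{-M/2}\sqrt n$, (6) gives
$$\mu(n)\le8(a_{d-1}+1)K^{1-\theta_{d-1}}n^{\theta_{d-1}}=8(a_{d-1}+1)\,2^{-M2^{1-d}}\,n^{\theta_d}.$$
By (5) and Lemma 3, $\liminf g/\psi_d\le c_2\,2^{-M2^{1-d}}$ for a constant $c_2$. This is less than $c_1$ when $M$ is large enough. ∎

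We use Hardy's theorem on logarithmico-exponential functions [6, Chapter III] in the following form: *every exp-log-term is monotone for all sufficiently small $\varepsilon>0$, and hence has a limit in $[-\infty,+\infty]$ as $\varepsilon\to0$.*

**Theorem 5.** *For every $d\ge3$, there are non-degenerate instances, a pVASS of dimension $d$ and a pVAS of dimension $d+3$, and a constant $\delta>0$, such that every exp-log-horizon $N$ satisfies*
$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)-h(\varepsilon)}{\psi_d(L)}\ge\delta .$$

*Proof.* Take the instance of Lemma 7. Let $e_-$ and $e_+$ be the lower and upper limits of $(h-\kappa L)/\psi_d(L)$ over rational $\varepsilon$. Lemma 1(2) and Theorem 2 give $0\le e_-<e_+<\infty$.

Let $N=F+O(1)$ for an exp-log-term $F$. Then $(F-\kappa L)/\psi_d(L)$ is also an exp-log-term. By Hardy's theorem it has a limit $e$, possibly infinite. Since $N\ge h$, we have $e\ge e_+$. Along a sequence realizing $e_-$, the ratio $(N-h)/\psi_d(L)$ tends to $e-e_-$. We may thus take $\delta=e_+-e_-$. Proposition 1 gives the pVAS. ∎

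### 5.3 Scope of the upper bounds

Theorem 2 extends neither to the general classes of probabilistic well-structured transition systems (pWSTS) treated in [4], nor to horizons from a given initial configuration.

*Example 1 (A non-computable optimal slope).* Let $(p_n)$ be a computable non-increasing sequence of rationals in $[1/3,2/3]$ whose limit is not computable [12]. Order $\mathbb N\cup\{\top\}$ as usual, with $\top$ greatest and absorbing. From $n$, move to $n+1$ with probability $p_n$, and otherwise to $\top$.

Every state has $\top$ as a successor, so monotonicity holds and predecessor bases are trivial to compute. This is an effective, $1/3$-coarse pWSTS. It is also stochastically monotone, because $1-p_n$ is non-decreasing. For the target $\{\top\}$, we have $u_n=p_0\cdots p_{n-1}$. Hence $\rho=\lim p_n$, and $\kappa$ is not computable.

*Example 2 (A given initial configuration).* Apply the construction of Lemma 3 to a deterministic two-counter machine with every step marked, and add its halting state to the target. If the machine halts from its initial configuration, the least horizon from that configuration is bounded. Otherwise the undecided mass after $5k$ steps is $12^{-k}$, and the least horizon is asymptotic to $5L/\log12$. An algorithm approximating the optimal slope from a given configuration would therefore decide the halting problem.

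## 6 Conclusion

For non-degenerate pVASS instances, *a priori* global horizons can have the optimal slope. In dimension $d$, the second term of the least horizon has worst-case order exactly $L^{1-2^{1-d}}\log L$. Formulas with the operations of [4] can bring their excess below $L$ by any fixed power of $\log L$, and in general no further. With exponentials they attain the order of the second term, which is optimal for $d\ge3$.

We leave two questions open. The first is the exact exponent for pVAS of dimension $d\ge4$, which our results place between $\theta_{d-3}$ and $\theta_d$. The second is whether the second term is smaller when the target is just a set of control states. Such a target does not provide the exact zero tests of Lemma 3.

## Use of AI

An AI system developed the results and wrote this paper. The proofs have not been refereed or checked with a proof assistant.
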